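\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\HH}{\underline{\mathcal H}}
\newcommand{\XX}{\underline X}
\newcommand{\kk}{\underline k}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathbb E_{\bm x}}
\newcommand{\I}{\mathbf 1}

\title{Minimax Learning Rates in hyper-RKHS:\\ $m$ Points and $m^2$ Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal learning rates of support vector regression (SVR) in a hyper-reproducing kernel Hilbert space (hyper-RKHS), under the approximation, capacity, noise and moment conditions of Liu, Shi, Huang, Yang and Suykens (2021). The data are $m$ random points with a label on every pair. We prove that the minimax rate is the slower of two explicit rates, one governed by the number of points and the other by the effective number of labels, which lies between $m$ and $m^2$. SVR on the off-diagonal pairs attains this rate, up to a constant factor outside some borderline cases. The exponent exceeds that of Liu et al.\ for all values of the parameters. For conditionally independent labels it also exceeds the known exponent for $m$ independent observations in an RKHS, and the error can be of smaller order than $m^{-1/2}$. The matching lower bound holds for all estimators. We obtain the corresponding result for kernel ridge regression (KRR) as well.
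\end{abstract}

\noindent\textbf{Keywords:} hyper-RKHS, approximation theory, support vector regression, pairwise samples, minimax rates

\section{Introduction}

A kernel method works in the reproducing kernel Hilbert space (RKHS) of a kernel chosen beforehand. \citet{ong} proposed to learn that kernel in a hyper-RKHS, a Hilbert space whose elements are themselves symmetric functions of two points. Fitting such a function to a target kernel matrix is a form of kernel learning. Fitting it to a given similarity matrix extends the matrix to unseen points. Both tasks are regression problems with inputs $(x_i,x_j)$ and labels $y_{ij}$, where $1\le i,j\le m$.

Learning rates for these problems were established by \citet{liu}. Their assumptions involve an approximation exponent $r$, a capacity exponent $s$, and noise exponents $p,q$. Their main theorem bounds the $L^{p^*}$ error of SVR, with $p^*=pq/(p+1)$ and regularization parameter $m^{-\alpha}$, $0<\alpha\le1$, by $O(m^{\epsilon-\Theta_0/q})$ for every $\epsilon>0$, where
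\begin{equation}\label{eq:old}
\Theta_0=\min\Big\{\alpha r,\ \frac{1+\alpha r-\alpha}{2-\theta},\ \frac1{2+s-\theta}-\frac{\alpha s}{1+s}\Big\},\qquad \theta=\min\Big\{\frac2q,\frac p{p+1}\Big\}.
\end{equation}
Their proof compares the sample with $\lfloor m/2\rfloor$ disjoint pairs. The natural target for such an argument is the sharper rate that \citet{sc} obtained for independent observations. That rate, however, can be had by discarding almost all of the labels. We therefore ask:
\begin{center}
\emph{What is the best rate that can be obtained from all the labelled pairs?}
\end{center}
We answer this question as follows.

For upper bounds, Theorem~\ref{thm:svr} gives SVR the rate $m^{-\Theta^*/q}$ with $\Theta^*=\min\{\beta/\Gamma_y,1/\Gamma_x\}$. Here $m^\beta$ is the effective number of labels, and $\Gamma_y,\Gamma_x$ are explicit functions of $r,s,p,q$. For example, let $r=s=1$, $q=2$, $p=\infty$, and let the labels be conditionally independent. The squared $L^2$ error is about $m^{-1/3}$ by Eq.~\eqref{eq:old}, and SVR on disjoint pairs achieves $m^{-2/3}$. We prove the rate $m^{-1}$, for the very estimator of \citet{liu}.

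For lower bounds, Theorem~\ref{thm:lower} constructs a hyper-RKHS in which no estimator improves on $\Theta^*$. It covers all values of $r,p,q$ and $\beta$.

In the proofs, we keep the randomness of the labels apart from that of the points. We first condition on the points and bound the error on the observed pairs, where all the labels count. We then pass to unseen pairs by comparing level sets of the error, a step in which the labels play no role.

Section~\ref{sec:models} introduces the models and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} gives the framework of the proofs, whose details are in the appendix. Related work is discussed in Section~\ref{sec:disc}.

\section{Learning in hyper-RKHS}\label{sec:models}

Let $X$ be a compact metric space, and write $z=(x,x')$ for a point of $\XX=X\times X$.

\begin{definition}[hyper-RKHS; \citealp{ong,liu}]\label{def:hyper}
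A hyper-kernel is a continuous positive definite kernel $\kk$ on $\XX$ such that, for every $z\in\XX$, the section $\kk(z,\cdot)$ is a symmetric positive definite kernel on $X$. Its RKHS $\HH$ is called a hyper-RKHS.
\end{definition}

Positive definite means that all Gram matrices are positive semi-definite. We write $\|k\|$ for the norm of $\HH$ and $\mathcal B_R=\{k\in\HH:\|k\|\le R\}$. With $\mathcal G=\sup_z\kk(z,z)^{1/2}$ we have $\|k\|_\infty\le\mathcal G\|k\|$.

Let $|t|_\varepsilon=(|t|-\varepsilon)_+$. For $\iota\in\{0,1\}$, SVR in hyper-RKHS is
\begin{equation}\label{eq:svr}
k^{(\varepsilon,\iota)}_{\bm z,\lambda}=\argmin_{k\in\HH}\Big\{\frac1{m^2}\sum_{i\ne j}|y_{ij}-k(x_i,x_j)|_\varepsilon+\frac\iota{m^2}\sum_i|y_{ii}-k(x_i,x_i)|_\varepsilon+\lambda\|k\|^2\Big\}.
\end{equation}
The choice $\iota=1$ is the estimator analysed by \citet{liu}, and $\iota=0$ omits its $m$ diagonal terms. For the squared loss we consider
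\begin{equation}\label{eq:krr}
k_{\bm z,\lambda}=\argmin_{k\in\HH}\Big\{\frac1{m^2}\sum_{i\ne j}\big(y_{ij}-k(x_i,x_j)\big)^2+\lambda\|k\|^2\Big\}.
\end{equation}

\section{Optimal Generalization Properties in hyper-RKHS}\label{sec:main}

\subsection{Problem Settings and Notations}

Let $m\ge2$. The points $\bm x=(x_1,\dots,x_m)$ are independent with law $\rho_X$. Given $\bm x$, the label $y_{ij}$, $i\ne j$, has law $\rho(\cdot|x_i,x_j)$. We put $\mu=\rho_X\otimes\rho_X$ and $\|f\|_{L^u}=(\int|f|^u\,d\mu)^{1/u}$ for $u>0$.

For SVR the risk is $\mathcal E(k)=\iint|y-k(z)|\,d\rho(y|z)\,d\mu(z)$, and the target $k_\rho(z)$ is the median of $\rho(\cdot|z)$. For KRR the loss is squared and $k_\rho(z)$ is the mean. We always assume $|k_\rho|\le M^*$ with $M^*\ge1$. The projection operator \citep{chen} is $\pi_B(k)=\max\{-B,\min\{k,B\}\}$.

The rate depends on the joint law of the labels, which we describe by one number.

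\begin{definition}[label exponent]\label{def:beta}
The sample has label exponent $\beta\in[1,2]$ if, for almost every $\bm x$, the unordered pairs $\{i,j\}$, $i\neq j$, can be partitioned into at most $m^{2-\beta}$ classes so that, within each class, the vectors $(y_{ij},y_{ji})$ are independent given $\bm x$. The partition may depend on $\bm x$.
\end{definition}

\noindent\textbf{Remark:} The two main cases are the following.
\begin{itemize}
\item[(E)] Each pair receives its label independently, possibly subject to $y_{ij}=y_{ji}$. Then $\beta=2$. This describes a similarity matrix observed with entrywise noise.
\item[(N)] Labels also depend on independent latent variables attached to the points, as for the target kernel $y_{ij}=\tilde y_i\tilde y_j$ with random responses $\tilde y_i$. Pairs with the same value of $i+j$ modulo $m$ are disjoint, so $\beta=1$.
\end{itemize}
The proof of \citet{liu} uses the independence of disjoint pairs and treats the two cases alike.

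\subsection{Definitions and Assumptions}

We use the four conditions of \citet{liu}.

\begin{itemize}
\item[(A1)] \emph{Moment hypothesis.} There are $c>0$ and $M\ge1$ with $\int|y|^l\,d\rho(y|z)\le c\,l!\,M^l$ for all integers $l\ge1$ and all $z$. Given $\bm x$, the diagonal labels obey the same bounds.
\item[(A2)] \emph{Median of $p$-average type $q$}, with $p\in(0,\infty]$ and $q\in(1,\infty)$. For each $z$ there are $a_z\in(0,1]$ and $b_z>0$ such that, for $0\le t\le a_z$, both $(k_\rho(z)-t,k_\rho(z))$ and $(k_\rho(z),k_\rho(z)+t)$ have $\rho(\cdot|z)$-measure at least $b_zt^{q-1}$. The function $w(z)=b_za_z^{q-1}$ satisfies $\|1/w\|_{L^p}\le W<\infty$.
\item[(A3)] \emph{Regularization error.} For some $r\in(0,1]$ and all $\lambda>0$,
\[
D(\lambda):=\min_{k\in\HH}\{\mathcal E(k)-\mathcal E(k_\rho)+\lambda\|k\|^2\}\le C_0\lambda^r .
\]
The minimizer is denoted by $k_\lambda$.
\item[(A4)] \emph{Capacity.} The covering numbers in the supremum norm satisfy $\log\mathscr N(\mathcal B_1,\epsilon)\le C_s\epsilon^{-s}$ for all $\epsilon>0$.
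\end{itemize}

We take $s\in(0,2]$ and adopt the convention that \emph{$s=2$ means that no capacity condition is imposed}. The results for $s=2$ then cover every covering exponent $s\ge2$. For $p=\infty$, expressions in $p$ are read as limits.

\subsection{Main Results}

Let $p^*=\frac{pq}{p+1}$ and $\kappa=\frac{s(1-r)}{2r}$, and define
\begin{equation}\label{eq:gamma}
\Gamma_y=\kappa+\max\Big\{\frac{2q-2+s}q,\frac{p+2}{p+1}\Big\},\qquad
\Gamma_x=\kappa+\max\Big\{\frac sq,\frac p{p+1}\Big\},
\end{equation}
\begin{equation}\label{eq:theta}
\Theta^*=\min\Big\{\frac\beta{\Gamma_y},\frac1{\Gamma_x}\Big\}.
\end{equation}

\begin{theorem}\label{thm:svr}
Assume (A1)--(A4) and label exponent $\beta$. Let $0<\Theta<\Theta^*$. If $s<2$ and $p^*\notin\{s,2-s\}$, the value $\Theta=\Theta^*$ is also allowed. Take $\lambda=m^{-\Theta/r}$ and $0\le\varepsilon\le m^{-\Theta}$, and let $0<\delta<1$.
\begin{itemize}
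\item[(a)] With confidence $1-\delta$,
\[
\big\|\pi_{M^*}(k^{(\varepsilon,0)}_{\bm z,\lambda})-k_\rho\big\|_{L^{p^*}}\le C\,\delta^{-1/p^*}\,m^{-\Theta/q}.
\]
\item[(b)] If moreover $\Theta\le\frac{2r}{1+r}$, then for each $\iota\in\{0,1\}$, with confidence $1-\delta$,
\[
\big\|\pi_{M^*}(k^{(\varepsilon,\iota)}_{\bm z,\lambda})-k_\rho\big\|_{L^{p^*}}\le C\Big(\log\frac6\delta\Big)^{1/p^*}m^{-\Theta/q}.
\]
\end{itemize}
The constant $C$ depends only on $r,s,p,q,\beta,\Theta$ and on $\mathcal G,M^*,c,M,W,C_0,C_s$.
\end{theorem}

A divide-and-conquer step gives logarithmic dependence on $\delta$ in the whole range of $\Theta$.

\begin{corollary}\label{cor:median}
In the setting of Theorem~\ref{thm:svr}, let $J=\lceil32\log(2/\delta)\rceil\le m/2$ and form $J$ disjoint blocks of $\lfloor m/J\rfloor$ points. Suppose that the samples on the blocks are independent and that each has label exponent $\beta$, as in (E) and (N). Let $k_{\rm med}$ be the pointwise median of the $J$ projected estimators of part (a), each tuned to the block size. Then, with confidence $1-\delta$,
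\[
\|k_{\rm med}-k_\rho\|_{L^{p^*}}\le C\Big(\frac{\log(2/\delta)}m\Big)^{\Theta/q}.
\]
\end{corollary}

The next theorem shows that $\Theta^*$ cannot be improved under these assumptions.

\begin{theorem}\label{thm:lower}
For every $s\in(0,2)$ there are a compact metric space and a hyper-kernel satisfying (A4) with the following property. For all $r,p,q,\beta$ there is $c_*>0$ such that, for every $m\ge2$ and every estimator $\tilde k$,
\[
\mathrm{Prob}\big\{\|\tilde k-k_\rho\|_{L^{p^*}}\ge c_*m^{-\Theta^*/q}\big\}\ge\tfrac18
\]
for some law of the sample that has label exponent $\beta$, has symmetric labels in $[-2,2]$, and satisfies (A1)--(A3) with $M^*=1$ and constants depending only on $p$ and $s$.
\end{theorem}

\noindent\textbf{Remark (optimality):} If $s<2$ and $p^*\notin\{s,2-s\}$, the two theorems match up to a constant factor. In the other cases they determine the optimal exponent. For $s=2$ this follows by applying Theorem~\ref{thm:lower} with $s\uparrow2$, since $\Theta^*$ is continuous in $s$.

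\medskip
\noindent\textbf{Remark (comparison with \citealp{liu}):} Eliminating $\alpha$ between the first and third terms of Eq.~\eqref{eq:old} gives $1/\Theta_0\ge2-\theta+s+s/r$. On the other hand,
\begin{equation}\label{eq:compare}
\Gamma_x\le\Gamma_y=\kappa+2-\frac{\min\{p^*,2-s\}}q\le\Gamma_{\rm iid}:=\kappa+2-\theta\Big(1-\frac s2\Big)\le2-\theta+\frac s{2r}.
\end{equation}
Hence $\Theta^*>\Theta_0$ for all parameters, even when $\beta=1$. Since $\Theta_0\le r$ and $\Theta_0<1$, we also have $2r/(1+r)>\Theta_0$. Thus part (b) always gives a strictly faster rate for their own estimator. Our power of $\log(1/\delta)$ is $1/p^*$, which equals their $1/q$ when $p=\infty$ and is larger otherwise.

\medskip
\noindent\textbf{Remark (comparison with RKHS):} For $m$ independent observations with bounded outputs and $s<2$, \citet[Eq.~(9)]{sc} obtain the exponent $\Theta_{\rm iid}=\min\{1/\Gamma_{\rm iid},2r/(1+r)\}$. They need only the eigenvalue decay that (A4) implies, and their result applies to SVR on disjoint pairs. By Eq.~\eqref{eq:compare}, $\Theta^*\ge\Theta_{\rm iid}$. The inequality is strict whenever $\beta>1$, because $\Gamma_x<\Gamma_{\rm iid}$. Table~\ref{tab} illustrates the gain, and shows that each of the four terms in Eq.~\eqref{eq:gamma} can determine the rate.

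\begin{table}[ht]
\centering
\begin{tabular}{ccc|ccc|c}
\toprule
$s$&$q$&$p$&best $\Theta_0$&$\Theta_{\rm iid}$&$\Theta^*$&decisive term\\
\midrule
$1$&$2$&$\infty$&$1/3$&$2/3$&$1$&$p/(p+1)$\\
$1$&$2$&$2$&$2/7$&$3/5$&$4/3$&$(2q-2+s)/q$\\
$1$&$2$&$1/2$&$1/4$&$6/11$&$6/5$&$(p+2)/(p+1)$\\
$3/2$&$3/2$&$1$&$5/24$&$8/15$&$1$&$s/q$\\
\bottomrule
\end{tabular}
\caption{Exponents in the rate $m^{-\Theta/q}$ for $r=1$ and $\beta=2$.}\label{tab}
\end{table}

For the squared loss, the exponent is Eq.~\eqref{eq:theta} with $q=2$ and $p=\infty$.

\begin{theorem}\label{thm:krr}
Assume (A3) for the squared loss, (A4), label exponent $\beta$, and conditional variances at most $\sigma_0^2$. Put
\[
\Theta^*_{\rm ls}=\min\Big\{\frac{2r\beta}{2r+s},\ \frac{2r}{2r+s(1-r)}\Big\}.
\]
Let $0<\Theta\le\Theta^*_{\rm ls}$, with strict inequality if $s=2$, and take $\lambda=m^{-\Theta/r}$. Then
\[
\E\big\|\pi_{M^*}(k_{\bm z,\lambda})-k_\rho\big\|_{L^2}^2\le Cm^{-\Theta},
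\]
with $C$ independent of $m$. Theorem~\ref{thm:lower} also holds for this model, with the $L^2$ norm and the threshold $c_*m^{-\Theta^*_{\rm ls}/2}$.
\end{theorem}

\noindent\textbf{Remark:} For $\beta=1$ this is the familiar exponent $2r/(2r+s)$ for independent data \citep{shs}. For $\beta=2$ it is $2r/(2r+s(1-r))$. In particular, when $k_\rho\in\HH$ and $\beta=2$, the squared error is $O(1/m)$ for every $s<2$. The bound of \citet{liu} approaches this rate only as $s\to0$.

\section{Framework of Proofs}\label{sec:proofs}

We abbreviate
\[
u=p^*,\qquad v=\min\{u,2-s\},\qquad n=m^\beta,\qquad \eta=m^{-\Theta}=\lambda^r .
\]
The off-diagonal average is $Uf=\frac1{m(m-1)}\sum_{i\ne j}f(x_i,x_j,y_{ij})$, and $\Ex$ is expectation given $\bm x$. The number $\tau\ge1$ is a confidence parameter.

To treat all cases together, we work with $s<2$, $u\notin\{s,2-s\}$, and a number $A\ge1$ satisfying two conditions. The first is
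\begin{equation}\label{eq:cover}
\log\mathscr N_T(\mathcal B_1,\epsilon)\le C_sA\epsilon^{-s}\qquad\text{for all }\epsilon>0\text{ and all }T\subset\XX\text{ with }|T|\le m^2,
\end{equation}
where $\mathscr N_T$ refers to the supremum norm on $T$. The second is $A\le\min\{m^{\beta-\Theta\Gamma_y},m^{1-\Theta\Gamma_x}\}$, that is,
\begin{equation}\label{eq:balance}
\frac{A\eta^{-\kappa}}n\le\eta^{2-v/q},\qquad \frac{A\eta^{-\kappa}}m\le\eta^{\max\{u,s\}/q}.
\end{equation}
In the generic case of Theorem~\ref{thm:svr} both conditions hold with $A=1$. Appendix~\ref{app:reduce} reduces the remaining cases to them. Constants $C$ may change from line to line, and never depend on $m$, $\tau$, $A$ or $k$. The complexity of a function is measured by
\[
H(k)=A(1+\|k\|)^s+\tau .
\]

\subsection{Error Decomposition}

By (A1), $\int e^{|y|/(2M)}d\rho(y|z)\le1+c$. Fix a \emph{constant} $B\ge\max\{M^*,2cM+2\}$ with $(1+c)e^{-B/(2M)}\le1/(8M)$. Then
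\begin{equation}\label{eq:tail}
\int\exp\Big(\frac{(|y|-B)_+}{2M}\Big)d\rho(y|z)\le1+\frac1{8M}\le e^{1/(8M)}.
\end{equation}
Write $\bar k=\pi_B(k)$ and $g_k=\bar k-k_\rho$, so that $|g_k|\le2B$. The conditional excess risk is
\[
h_k(z)=\int\big(|y-k(z)|-|y-k_\rho(z)|\big)\,d\rho(y|z).
\]
The conditional risk is convex, and its minimum, attained at $k_\rho(z)\in[-B,B]$, is at most $\int|y|\,d\rho(y|z)\le cM$. Therefore
\begin{equation}\label{eq:h}
0\le h_{\bar k}\le h_k,\qquad h_k\ge|k|-2cM\ge|k|-B+2 .
\end{equation}

The quantity we control is the regularized excess risk \emph{on the observed pairs},
\[
V(k)=Uh_{\bar k}+\lambda\|k\|^2 .
\]
Define the label error, the output error and the empirical regularization error by
\begin{gather*}
S(k)=U\big(|y-\bar k|-|y-k_\rho|-h_{\bar k}\big),\qquad
\Omega(k)=U\big((|y|-B)_+\I\{|k|>B\}\big),\\
\widehat D=Uh_{k_\lambda}+\lambda\|k_\lambda\|^2+\frac\iota{m(m-1)}\sum_i|y_{ii}-k_\lambda(x_i,x_i)| .
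\end{gather*}
The following decomposition is proved in Appendix~\ref{app:dec}.

\begin{proposition}\label{prop:dec}
The estimator $\hat k=k^{(\varepsilon,\iota)}_{\bm z,\lambda}$ satisfies
\[
V(\hat k)\le2\widehat D+\varepsilon+S(k_\lambda)-S(\hat k)+\Omega(\hat k).
\]
\end{proposition}

\subsection{Estimate Label Error, Output Error and Design Error}

The two sample sizes $n$ and $m$ enter through the two parts of the next lemma. The arguments are due to \citet{hoeffding} and \citet{janson}.

\begin{lemma}\label{lem:conc}
(a) If each $\xi_{ij}$ is a function of $y_{ij}$ and $\bm x$, then
\[
\log\Ex\exp\Big(\frac n4U\xi\Big)\le\frac n4\,U\big(\log\Ex e^{\xi}\big).
\]
(b) If $f:\XX\to[0,b]$ is fixed, then $Uf\le2\int f\,d\mu+3b\tau/m$ with confidence $1-e^{-\tau}$.
\end{lemma}

\begin{proof}
(a) Split each class of Definition~\ref{def:beta} into the ordered pairs with $i<j$ and those with $i>j$. This gives at most $2m^2/n\le F:=4m(m-1)/n$ families of conditionally independent variables. Let $\Sigma_a$ be the sum over the $a$-th family. H\"older's inequality yields
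\[
\Ex\prod_ae^{\Sigma_a/F}\le\prod_a\big(\Ex e^{\Sigma_a}\big)^{1/F}=\prod_{i\ne j}\big(\Ex e^{\xi_{ij}}\big)^{1/F},
\]
which is the claim.

(b) Let $m_0=\lfloor m/2\rfloor\ge m/3$. Averaging over the permutations $\varsigma$ of $\{1,\dots,m\}$,
\begin{equation}\label{eq:perm}
Uf=\frac1{m!}\sum_\varsigma\frac1{m_0}\sum_{i=1}^{m_0}f(x_{\varsigma(2i-1)},x_{\varsigma(2i)}).
\end{equation}
Jensen's inequality and $e^t\le1+2t$ on $[0,1]$ give $\E e^{m_0Uf/b}\le\exp(2m_0\int f\,d\mu/b)$. Markov's inequality completes the proof.
\end{proof}

The next four propositions are proved in Appendices~\ref{app:cal}--\ref{app:design}. In each, the bound holds with confidence $1-e^{-\tau}$ \emph{simultaneously for all} $k\in\HH$. The first is an empirical version of the self-calibration inequality of \citet{sc}.

\begin{proposition}[calibration]\label{prop:cal}
$U|g_k|^u\le C\tau^{1-u/q}(Uh_{\bar k})^{u/q}+C\tau/m$.
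\end{proposition}

The errors caused by the labels involve only $n$.

\begin{proposition}[label error]\label{prop:label}
$|S(k)|\le C\big(H(k)/n\big)^{1/2}\big(U|g_k|^u\big)^{v/(2u)}$.
\end{proposition}

\begin{proposition}[output error]\label{prop:out}
$\Omega(k)\le\frac14Uh_{\bar k}+CH(k)/n$.
\end{proposition}

The passage to unseen pairs involves only $m$. It uses neither (A1) nor (A2), and is valid for any fixed $B\ge M^*$.

\begin{proposition}[design error]\label{prop:design}
$\int|g_k|^u\,d\mu\le C\,U|g_k|^u+C\big(H(k)/m\big)^{\min\{1,u/s\}}$.
\end{proposition}

\subsection{Derive Convergence Rates}

\begin{proof}[Proof of Theorem~\ref{thm:svr}]
\emph{Step 1: the bound $\widehat D\le C\tau\eta$.}
In part (a) we have $\iota=0$ and $\E\widehat D=D(\lambda)\le C_0\eta$. Thus $\widehat D\le C_0\tau\eta$ with confidence $1-1/\tau$. We take $\tau=5/\delta$, so that $4e^{-\tau}+1/\tau\le\delta$.

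In part (b), the condition $\Theta\le2r/(1+r)$ gives $1\le\lambda^{(r-1)/2}\le m\eta$. By (A3), both $|k_\lambda|$ and $h_{k_\lambda}$ are bounded by $M^*+\mathcal G\sqrt{C_0}\lambda^{(r-1)/2}\le Cm\eta$. Lemma~\ref{lem:conc}(b) then gives $Uh_{k_\lambda}\le C\tau\eta$ with confidence $1-e^{-\tau}$. By Jensen's inequality, $\E\exp(\frac1{2Mm}\sum_i|y_{ii}|)\le1+c$, so $\frac1m\sum_i|y_{ii}|\le C\tau$ with confidence $1-e^{-\tau}$. Together these bounds give $\widehat D\le C\tau\eta$. We take $\tau=\log(6/\delta)$.

In either part, with confidence $1-\delta$, the bound on $\widehat D$ and Propositions~\ref{prop:cal}--\ref{prop:design} all hold. We work on this event.

\emph{Step 2: consequences of a bound on $V$.}
Suppose that $K\ge1$ and $V(k)\le K\tau\eta$. Since $(\eta/\lambda)^{s/2}=\eta^{-\kappa}\ge1$,
\begin{equation}\label{eq:H}
H(k)\le CK^{s/2}\tau A\eta^{-\kappa}.
\end{equation}
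Eq.~\eqref{eq:balance} implies $1/m\le\eta^{u/q}$. As $u\le q$, Proposition~\ref{prop:cal} gives
\begin{equation}\label{eq:emp}
U|g_k|^u\le CK\tau\eta^{u/q}.
\end{equation}
Using Eq.~\eqref{eq:balance} and $v\le u\le q$, we get
\[
\frac{H(k)}n\le CK^{s/2}\tau\eta^{2-v/q}\le CK^{s/2}\tau\eta,
\]
and Proposition~\ref{prop:label} yields
\[
|S(k)|\le C\big(K^{s/2}\tau\eta^{2-v/q}\big)^{1/2}(K\tau)^{1/2}\eta^{v/(2q)}=CK^{(2+s)/4}\tau\eta .
\]

\emph{Step 3: the bound on $V(\hat k)$.}
By Eq.~\eqref{eq:h}, $V(k_\lambda)\le\widehat D\le C\tau\eta$, so Step 2 gives $|S(k_\lambda)|\le C\tau\eta$. Put $K=V(\hat k)/(\tau\eta)$ and suppose $K\ge1$. Propositions~\ref{prop:dec} and \ref{prop:out}, Step 2 and $\varepsilon\le\eta$ give
\[
K\le C+CK^{(2+s)/4}+\tfrac14K+CK^{s/2}.
\]
Both exponents are less than one, so $K\le C$. Hence Eqs.~\eqref{eq:H} and \eqref{eq:emp} hold for $\hat k$ with $K$ a constant.

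\emph{Step 4: unseen pairs.}
Proposition~\ref{prop:design} and Eq.~\eqref{eq:balance} now give
\[
\int|g_{\hat k}|^u\,d\mu\le C\tau\eta^{u/q}+C\big(\tau\eta^{\max\{u,s\}/q}\big)^{\min\{1,u/s\}}\le C\tau\eta^{u/q},
\]
because $\max\{u,s\}\min\{1,u/s\}=u$. Finally, $|\pi_{M^*}(\hat k)-k_\rho|\le|g_{\hat k}|$. Taking $u$-th roots proves both parts.
\end{proof}

Corollary~\ref{cor:median} and Theorem~\ref{thm:krr} are proved in Appendices~\ref{app:median} and \ref{app:krr}.

\subsection{Derive Lower Bounds}\label{sec:lower}

We place the unknown values of $k_\rho$ on pairs formed by one frequent point and many rare points. Such a value is hard to learn if its rare point is not sampled, or if its labels are too noisy. These two obstacles give $\Gamma_x$ and $\Gamma_y$.

Let $X=\{0,1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the nonnegative integers. Put $d_0=1$, and for $j\ge1$ put $d_j=j^{1-2/s}$ and $e_j=\I_{\{(0,j),(j,0)\}}$. Define
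\begin{equation}\label{eq:kernel}
\Lambda=1+\sum_{j\ge0}d_j\I_{\{(j,j)\}},\qquad \kk(z,z')=\Lambda(z)\Lambda(z')+\sum_{j\ge1}d_je_j(z)e_j(z').
\end{equation}
The term in $\Lambda$ serves to make the sections positive definite. The next proposition is proved in Appendix~\ref{app:kernel}.

\begin{proposition}\label{prop:kernel}
For $0<s<2$, Eq.~\eqref{eq:kernel} defines a hyper-kernel that satisfies (A4). Its hyper-RKHS consists of the functions $k=a_0\Lambda+\sum_{j\ge1}a_je_j$ with $\|k\|^2=\sum_{j\ge0}a_j^2/d_j<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the distributions.}
Let $t,\nu\in(0,1]$, to be chosen later. In this proof put
\[
w=\nu^{1/p},\qquad \eta=t^q\nu^{1+1/p},\qquad N=\lceil t^{-s}\eta^{-\kappa}\rceil,\qquad \Delta=wt^{q-1}/8 .
\]
Let $\rho_X$ give mass $1/2$ to $0$ and mass $\nu/(4N)$ to each of $1,\dots,N$, and spread the remaining mass over all other points. Call $(0,j)$ and $(j,0)$ \emph{active} for $1\le j\le N$. The active pairs have total $\mu$-measure $\nu/4$.

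Let $Q$ have density $\frac{q-1}2|y|^{q-2}$ on $[-1,1]$, and let $Q_a$ be its translate by $a$. Set
\[
P_\pm=\frac w4\big(Q_{-t/2}+Q_{t/2}\big)+\Big(\frac12-\frac w4\mp\Delta\Big)\delta_{-2}+\Big(\frac12-\frac w4\pm\Delta\Big)\delta_2 ,
\]
where $\delta_a$ is the point mass at $a$. The continuous part is symmetric and gives mass $\frac w4Q((0,t))=\Delta$ to $(0,t/2)$. Hence $P_\pm$ has median $\pm t/2$. The two laws differ only in their atoms, each of which has mass at least $1/8$. Bounding the Kullback--Leibler divergence by the chi-square divergence gives $\mathrm{KL}(P_\pm,P_\mp)\le64\Delta^2$.

For $\sigma\in\{\pm1\}^N$, let $\rho_\sigma(\cdot|z)=P_{\sigma_j}$ at $z=(0,j)$ and $z=(j,0)$ for $1\le j\le N$, and let $\rho_\sigma(\cdot|z)=Q$ at inactive pairs. The target is $k_\sigma=\frac t2\sum_{j\le N}\sigma_je_j$.

To specify the joint law, let $\chi=\lfloor m^{2-\beta}\rfloor$ and split $\{1,\dots,m\}$ into $\lceil m/\chi\rceil\le4n/m$ blocks of size at most $\chi$. Given $\bm x$, for each $i$ with $x_i=j\in\{1,\dots,N\}$ and each block, draw one label from $P_{\sigma_j}$. Use it as $y_{ii'}=y_{i'i}$ for all $i'$ in that block with $x_{i'}=0$. Every other unordered pair and every diagonal entry receives its own label from $Q$. All these draws are independent. Classify an active pair $\{i,i'\}$ by the position of $i'$ in its block, and put the inactive pairs in the first class. This shows that the label exponent is $\beta$.

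\emph{Step 2: the assumptions.}
Since $|y|\le2$, (A1) holds. Condition (A2) holds with $a_z=1$, with $b_z=w/8$ at active pairs and $b_z=1/2$ elsewhere. We may take $W^p=2^p+8^p$, or $W=8$ if $p=\infty$.

By Eq.~\eqref{eq:inner} in the appendix, the zero function has conditional excess risk at most $t\Delta$ at active pairs, so its excess risk is at most $\eta$. Since $N\le2t^{-s}\eta^{-\kappa}$, we also have $\|k_\sigma\|^2\le t^2N^{2/s}\le4^{1/s}\eta^{-(1-r)/r}$. Thus, for every $\lambda>0$,
\[
D(\lambda)\le4^{1/s}\min\{\eta,\lambda\eta^{-(1-r)/r}\}\le4^{1/s}\lambda^r ,
\]
which is (A3).

\emph{Step 3: neighbouring hypotheses.}
Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Given $\bm x$, the two laws of the labels agree unless some $x_i$ equals $j$. Each such $i$ contributes at most $4n/m$ independent draws from $P_\pm$. The two laws of the sample therefore satisfy
\[
\mathrm{TV}\le\frac{m\nu}{4N}\le m\nu t^s\eta^\kappa,\qquad
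\mathrm{KL}\le\frac{m\nu}{4N}\cdot\frac{4n}m\cdot64\Delta^2\le n\nu^{1+2/p}t^{2q-2+s}\eta^\kappa .
\]
We fix the value $\eta=2^{-1/\Gamma_x}m^{-\Theta^*}$, which can be realized in two ways:
\[
\begin{array}{lll}
\nu=1,\ t=\eta^{1/q}: & \mathrm{TV}\le m\eta^{\kappa+s/q}, & \mathrm{KL}\le n\eta^{\kappa+(2q-2+s)/q};\\[3pt]
t=1,\ \nu=\eta^{p/(p+1)}: & \mathrm{TV}\le m\eta^{\kappa+p/(p+1)}, & \mathrm{KL}\le n\eta^{\kappa+(p+2)/(p+1)}.
\end{array}
\]
If $\Theta^*=1/\Gamma_x$, one of them gives $\mathrm{TV}\le m\eta^{\Gamma_x}=1/2$. Otherwise $\Theta^*=\beta/\Gamma_y$, and one of them gives $\mathrm{KL}\le n\eta^{\Gamma_y}\le1/2$, since $\Gamma_y\ge\Gamma_x$. Pinsker's inequality then gives $\mathrm{TV}\le1/2$ again. Fix $(t,\nu)$ accordingly.

\emph{Step 4: Assouad's argument} \citep[see][]{tsybakov}.
Estimate $\sigma_j$ by the sign of $\tilde k(0,j)$, with ties broken arbitrarily. For uniformly random $\sigma$, each sign is wrong with probability at least $(1-\mathrm{TV})/2\ge1/4$. The fraction of wrong signs lies in $[0,1]$, so for some $\sigma$ it is at least $1/8$ with probability at least $1/8$. A wrong sign causes an error of at least $t/2$ at the pair $(0,j)$, which has mass $\nu/(8N)$. On this event
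\[
\|\tilde k-k_\sigma\|_{L^{p^*}}\ge\frac t2\Big(\frac\nu{64}\Big)^{1/p^*}=\frac{\eta^{1/q}}{2\cdot64^{1/p^*}},
\]
which completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

The closest work is \citet{liu}, from which we take the estimator and the assumptions. The noise condition and its link with the $L^{p^*}$ norm are due to \citet{sc}. Both papers bound the population excess risk and then apply self-calibration. We apply self-calibration on the observed pairs and transfer only the $L^{p^*}$ error to the population. This order of steps is what permits $\Theta^*>1$.

Fast rates for pairwise problems are usually derived from $U$-process theory, following \citet{clv}. \citet{zhou} prove oracle inequalities for general pairwise losses under a variance-expectation bound. \citet{therezien} obtain an excess risk of order $\log m/m$ for pairwise quantile regression over a VC class that contains the target. For dyadic regression over H\"older classes with latent effects attached to the points, \citet{gnp} show that the effective sample size is $m$. Their lower bound uses perturbations that depend on one point at a time, and ours follows that idea. The models in these papers allow dependence of type (N), and the bounds are in terms of the number of points. Our results quantify what is gained when the dependence is weaker, and where the gain stops.

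Several tools that we use are standard. Proposition~\ref{prop:label} is a chaining argument, with thresholded approximations so that each link is supported on a level set of the error. At a single level, Proposition~\ref{prop:design} is the ghost-sample argument behind margin bounds \citep{bartlett}, written with an offset in the spirit of \citet{lrs}. Corollary~\ref{cor:median} is the usual median device for boosting confidence, and the variance bound for KRR uses the effective dimension of \citet{cdv}.

Some questions remain open. We do not determine possible subpolynomial factors when $s=2$ or $p^*\in\{s,2-s\}$. When $\Theta^*>2r/(1+r)$, we prove optimality only with the diagonal terms omitted, and we do not know whether omitting them is necessary. The choice of $\lambda$ depends on the exponents, as it does in \citet{liu}. Finally, the lower bound is a worst case over (A1)--(A4), so particular hyper-kernels and marginal distributions may admit faster rates.

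\section{Conclusion}

We have determined the minimax exponents for median regression and least-squares regression in hyper-RKHS, and shown that SVR and KRR on the off-diagonal pairs attain them. The effect of the noise decreases with the effective number of labels, while the error on unseen pairs decreases with the number of points. The slower of the two gives the learning rate.

\appendix
\section{Proofs}

Appendices~\ref{app:label}--\ref{app:design} share the following notation. For integers $l,j\ge0$ let
\[
t_j=2B\,2^{-j},\qquad L_{l,j}=2C_sA2^{(l+j)s}+\tau+l+j+2 .
\]
The projection is $1$-Lipschitz and $t_j\ge2^{-j}$. By Eq.~\eqref{eq:cover}, on any set of at most $m^2$ pairs the class $\{g_k:k\in\mathcal B_{2^l}\}$ therefore has a $t_j$-net with at most $\exp(C_sA2^{(l+j)s})$ elements. For a given $k$ we always use the least $l\ge0$ with $\|k\|\le2^l$. Then $2^l\le2(1+\|k\|)$, and so
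\begin{equation}\label{eq:L}
L_{l,j}\le C\,2^{js}H(k).
\end{equation}
Union bounds use $\sum_{l,j\ge0}2e^{-\tau-l-j-2}\le e^{-\tau}$. We also need the estimate
\begin{equation}\label{eq:sum}
\sum_{j\ge0}2^{-ja}\min\{1,\omega2^{jb}\}\le C_{a,b}\,\omega^{\min\{1,a/b\}}\qquad(a,b>0,\ a\ne b,\ \omega\ge0).
\end{equation}
For $a>b$, bound the minimum by its second entry. For $a<b$, split the sum where $\omega2^{jb}=1$ and sum two geometric series.

\subsection{Reduction to Conditions \eqref{eq:cover} and \eqref{eq:balance}}\label{app:reduce}

In the cases that remain we have $\Theta<\Theta^*$, that is, $\Theta\Gamma_y<\beta$ and $\Theta\Gamma_x<1$. These strict inequalities persist under a small change of $s$. If $s<2$ and $u\in\{s,2-s\}$, increase $s$ slightly and take $A=1$. Condition (A4) is preserved, with a new constant, because $\mathscr N(\mathcal B_1,\epsilon)=1$ for $\epsilon\ge\mathcal G$.

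Let $s=2$. We use the dual Sudakov inequality \citep[Section~3.3]{lt}: for a norm $|\cdot|_*$ on $\mathbb R^d$ and a standard Gaussian vector $G$, the Euclidean unit ball can be covered by $\exp(C(\E|G|_*)^2/\epsilon^2)$ balls of $|\cdot|_*$-radius $\epsilon$, where $C$ is universal. Orthogonal projection onto the span of $\{\kk(z,\cdot):z\in T\}$ does not change the values on $T$. On this span take $|k|_*=\max_{z\in T}|k(z)|$, for which $\E|G|_*\le\mathcal G\sqrt{2\log(2|T|)}$. This gives $\log\mathscr N_T(\mathcal B_1,\epsilon)\le C\epsilon^{-2}\log m$.

A grid in $[-\mathcal G,\mathcal G]^T$ also gives $\log\mathscr N_T(\mathcal B_1,\epsilon)\le m^2\mathcal G/\epsilon$. The geometric mean of the two bounds, with weights $1-a$ and $a\in(0,1)$, is at most $C_am^{3a}\epsilon^{-(2-a)}$. So Eq.~\eqref{eq:cover} holds with exponent $2-a$ and $A=m^{3a}$. For small $a$ we have $u\notin\{2-a,a\}$, and Eq.~\eqref{eq:balance} holds as well.\qed

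\subsection{Proof of Proposition~\ref{prop:dec}}\label{app:dec}

Multiply the objective in Eq.~\eqref{eq:svr} by $m/(m-1)\in[1,2]$ and compare $\hat k$ with $k_\lambda$. Since $|t|-\varepsilon\le|t|_\varepsilon\le|t|$ and the diagonal losses of $\hat k$ are nonnegative,
\[
U|y-\hat k|+\lambda\|\hat k\|^2\le U|y-k_\lambda|+2\lambda\|k_\lambda\|^2+\varepsilon+\frac\iota{m(m-1)}\sum_i|y_{ii}-k_\lambda(x_i,x_i)| .
\]
For all real $y$ and $k$,
\[
|y-\bar k|-(|y|-B)_+\I\{|k|>B\}\le|y-k|\le|y-\bar k|+(|k|-B)_+ .
\]
To check the left inequality it suffices, by symmetry, to consider $k>B$. If $y\le B$ then $|y-B|\le|y-k|$, and if $y>B$ the left side is zero.

Apply the left inequality to $\hat k$ and the right one to $k_\lambda$. By Eq.~\eqref{eq:h}, both $h_{\bar k_\lambda}$ and $(|k_\lambda|-B)_+$ are at most $h_{k_\lambda}$. Hence
\begin{align*}
U|y-\hat k|+\lambda\|\hat k\|^2&\ge U|y-k_\rho|+V(\hat k)+S(\hat k)-\Omega(\hat k),\\
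U|y-k_\lambda|&\le U|y-k_\rho|+2Uh_{k_\lambda}+S(k_\lambda).
\end{align*}
Substituting these in the first inequality proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

Fix $z$, let $F_z$ be the distribution function of $\rho(\cdot|z)$, and let $t^*=k_\rho(z)$. If $g=g_k(z)\ge0$, then
\begin{equation}\label{eq:inner}
h_{\bar k}(z)=\int_0^g\big(2F_z(t^*+t)-1\big)\,dt\ge2\int_0^g\rho\big((t^*,t^*+t)\,\big|\,z\big)\,dt,
\end{equation}
with equality if there is no atom at $t^*$. The case $g<0$ is symmetric. For $0\le t\le2B$ we have $a_zt/(2B)\le\min\{a_z,t\}$, so by (A2) the last integrand is at least $w(z)(t/2B)^{q-1}$. Therefore $w|g_k|^q\le Ch_{\bar k}$.

If $p=\infty$, then $u=q$, and almost surely $w\ge1/W$ at all off-diagonal sample pairs. The claim follows.

If $p<\infty$, let $f=\min\{w^{-p},m\}$. By Lemma~\ref{lem:conc}(b), $Uf\le2W^p+3\tau$ with confidence $1-e^{-\tau}$. Where $w^{-p}>m$ we have $|g_k|^u\le(2B)^uf/m$. Elsewhere $|g_k|^u=(w|g_k|^q)^{u/q}f^{1-u/q}$. H\"older's inequality gives
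\[
U|g_k|^u\le(2B)^u\,\frac{Uf}m+\big(U(w|g_k|^q)\big)^{u/q}(Uf)^{1-u/q},
\]
which proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:label}}\label{app:label}

Condition on $\bm x$, and let $T$ be the set of observed pairs. For $f:T\to\mathbb R$ put
\[
\ell_f=|y-k_\rho-f|-|y-k_\rho|,\qquad Z(f)=U(\ell_f-\Ex\ell_f).
\]
Then $S(k)=Z(g_k)$, $Z(0)=0$, and $Z$ is continuous in the supremum norm. Since $|\ell_f-\ell_{f'}|\le|f-f'|$, Hoeffding's lemma and Lemma~\ref{lem:conc}(a) give, for every real $a$,
\[
\log\Ex\exp\Big(\frac{na}4\big(Z(f)-Z(f')\big)\Big)\le\frac{na^2}8\,U(f-f')^2 .
\]
Hence, for fixed $f,f'$ and $L>0$, with conditional probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:link}
|Z(f)-Z(f')|\le\sqrt{8L\,U(f-f')^2/n}.
\end{equation}

Let $\mathcal C_{l,j}$ be the $t_j$-net on $T$ described above, and let $\mathcal C'_{l,j}=\{f\,\I\{|f|>2t_j\}:f\in\mathcal C_{l,j}\}$. By a union bound, with conditional probability at least $1-e^{-\tau}$, Eq.~\eqref{eq:link} holds with $L=L_{l,j}$ for all $l\ge0$, $j\ge1$ and $(f,f')\in\mathcal C'_{l,j}\times\mathcal C'_{l,j-1}$.

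Given $k$, choose $f_j\in\mathcal C_{l,j}$ within $t_j$ of $g=g_k$, and put $g_j=f_j\I\{|f_j|>2t_j\}$. Then $|g_j-g|\le3t_j$, and $g_j$ vanishes wherever $|g|\le t_j$. In particular,
\[
g_0=0,\qquad |g_j-g_{j-1}|\le9t_j\,\I\{|g|>t_j\}.
\]
Moreover, $U\I\{|g|>t_j\}\le\min\{1,2^{ju}U|g|^u\}$. Summing Eq.~\eqref{eq:link} along the chain and using Eq.~\eqref{eq:L},
\[
|S(k)|\le C\sqrt{\frac{H(k)}n}\sum_{j\ge1}2^{-j(1-s/2)}\min\big\{1,2^{ju/2}(U|g|^u)^{1/2}\big\}.
\]
Since $u\ne2-s$, Eq.~\eqref{eq:sum} with $a=1-s/2$ and $b=u/2$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:out}}\label{app:out}

Condition on $\bm x$. For a fixed function $f$ on the observed pairs, let
\[
\xi=\frac1{2M}\Big((|y|-B)_+-\frac14\Big)\I\{|f|>B-\tfrac12\}.
\]
By Eq.~\eqref{eq:tail}, $\Ex e^{\xi}\le1$ at every pair. By Lemma~\ref{lem:conc}(a), $U\xi\le4L/n$ with conditional probability at least $1-e^{-L}$. Apply this with $L=L_{l,1}$ to every $f$ in a minimal $\frac12$-net of $\mathcal B_{2^l}$ on the observed pairs, for every $l\ge0$. By Eq.~\eqref{eq:cover}, the total probability of failure is at most $e^{-\tau}$.

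If $f$ is within $\frac12$ of $k$, then $\{|k|>B\}\subset\{|f|>B-\frac12\}\subset\{|k|>B-1\}$. Therefore
\[
\Omega(k)\le\tfrac14\,U\I\{|k|>B-1\}+8ML_{l,1}/n .
\]
Where $|k|>B-1$, Eq.~\eqref{eq:h} applied to $\bar k$ gives $h_{\bar k}\ge1$. Eq.~\eqref{eq:L} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:design}}\label{app:design}

Fix $l,j\ge0$, write $t=t_j$, and let
\[
\Phi=\sup_{k\in\mathcal B_{2^l}}\Big\{\tfrac14\mu(|g_k|>3t)-U\I\{|g_k|>t\}\Big\}.
\]
Since $\HH$ is separable, such suprema are measurable for the completed probability measure. Let $z_i,z_i'$, $1\le i\le m_0=\lfloor m/2\rfloor$, be independent with law $\mu$. Apply Jensen's inequality first to the average in Eq.~\eqref{eq:perm} and then to the expectation over the $z_i'$. This gives
\[
\E e^{m_0\Phi}\le\E\sup_{k\in\mathcal B_{2^l}}\exp\sum_{i=1}^{m_0}\Big(\tfrac14\I\{|g_k(z_i')|>3t\}-\I\{|g_k(z_i)|>t\}\Big).
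\]
The right side is unchanged if each $z_i$ is exchanged with $z_i'$ independently with probability $1/2$. Condition on the $2m_0$ pairs before these exchanges, and take a $t$-net on them. If $f$ in the net is within $t$ of $g_k$, then $\phi=\I\{|f|>2t\}$ satisfies
\[
\I\{|g_k|>3t\}\le\phi\le\I\{|g_k|>t\}.
\]
Bound the supremum by the sum over the net. After averaging over the exchanges, each element of the net contributes
\[
\prod_{i=1}^{m_0}\frac12\Big(e^{\phi(z_i')/4-\phi(z_i)}+e^{\phi(z_i)/4-\phi(z_i')}\Big)\le1,
\]
because each factor equals $1$, $e^{-3/4}$ or $\frac12(e^{1/4}+e^{-1})<1$. Thus $\E e^{m_0\Phi}\le\exp(C_sA2^{(l+j)s})$.

By Markov's inequality and a union bound, with confidence $1-e^{-\tau}$ we have $\Phi\le L_{l,j}/m_0$ for all $l$ and $j$. On this event, by Eq.~\eqref{eq:L}, all $k\in\HH$ and $j\ge0$ satisfy
\[
\mu(|g_k|>3t_j)\le4\,U\I\{|g_k|>t_j\}+\min\{1,C2^{js}H(k)/m\}.
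\]
Every $a\in[0,2B]$ satisfies $a^u\le\sum_{j\ge0}(6t_j)^u\I\{a>3t_j\}$ and $\sum_{j\ge0}t_j^u\I\{a>t_j\}\le Ca^u$. Multiply the last display by $(6t_j)^u$ and sum over $j$. Since $u\ne s$, Eq.~\eqref{eq:sum} gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

In each series of Eq.~\eqref{eq:kernel}, the terms are continuous and have disjoint supports, and $d_j\to0$. Both series therefore converge uniformly, and $\kk$ is continuous. It has the feature map $z\mapsto(\Lambda(z),\sqrt{d_1}e_1(z),\sqrt{d_2}e_2(z),\dots)$, so it is positive definite. The coefficients of $a_0\Lambda+\sum_ja_je_j$ are determined by its values at $(\infty,\infty)$ and at the pairs $(0,j)$. This gives the stated description of $\HH$.

The section $\kk(z,\cdot)$ equals $\Lambda+d_je_j$ if $e_j(z)=1$ for some $j$, and is a positive multiple of $\Lambda$ otherwise. These functions are symmetric, and $\Lambda$ is positive definite. For a finitely supported real vector $(c_x)_{x\in X}$, the quadratic form of $\Lambda+d_je_j$ is
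\[
\Big(\sum_xc_x\Big)^2+\sum_{i\ge0}d_ic_i^2+2d_jc_0c_j\ge d_j(c_0+c_j)^2\ge0,
\]
because $d_j\le d_0$. Hence $\kk$ is a hyper-kernel.

Condition (A4) is an entropy estimate for a diagonal operator \citep[cf.][]{carl}, and we give a direct proof. Let $\gamma=2/s-1>0$. For $k\in\mathcal B_1$, round each $a_j$ toward zero to $\epsilon n_j$ with $n_j\in\mathbb Z$. This changes $k$ by at most $3\epsilon$ in the supremum norm. There are at most $1+2\lfloor1/\epsilon\rfloor\le\exp(C\epsilon^{-s})$ choices of $n_0$, and $\sum_{j\ge1}j^\gamma n_j^2\le\epsilon^{-2}$.

Let $\varphi(a)=\log\sum_{i\in\mathbb Z}e^{-ai^2}$. This function is decreasing, grows logarithmically at $0$, and decays exponentially at infinity. For any $b>0$, the logarithm of the number of admissible sequences $(n_j)_{j\ge1}$ is at most
\[
b\epsilon^{-2}+\sum_{j\ge1}\varphi(bj^\gamma)\le b\epsilon^{-2}+b^{-1/\gamma}\int_0^\infty\varphi(a^\gamma)\,da .
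\]
The choice $b=\epsilon^{2-s}$ makes the right side $C\epsilon^{-s}$.\qed

\subsection{Proof of Corollary~\ref{cor:median}}\label{app:median}

Let $f_1,\dots,f_J$ be the differences between the projected block estimators and $k_\rho$. Call block $a$ good if $\|f_a\|_{L^u}\le C(J/m)^{\Theta/q}$. By Theorem~\ref{thm:svr}(a), for a suitable $C$ each block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ blocks are good with confidence $1-e^{-J/32}\ge1-\delta$.

At every $z$, at least $J/2$ blocks satisfy $|f_a(z)|\ge|k_{\rm med}(z)-k_\rho(z)|$, and at least $J/4$ of these are good. Hence $|k_{\rm med}-k_\rho|^u\le\frac4J\sum_{a\text{ good}}|f_a|^u$. Integrating proves the corollary.\qed

\subsection{Proof of Theorem~\ref{thm:krr}}\label{app:krr}

Take $u=q=2$, $p=\infty$ and $B=M^*$. By Appendix~\ref{app:reduce} we may assume $s<2$ together with Eqs.~\eqref{eq:cover} and \eqref{eq:balance}. The latter now reads
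\[
A\lambda^{-s/2}/n\le\eta,\qquad A\eta^{-\kappa}/m\le\eta .
\]
Put $V(k)=U(k-k_\rho)^2+\lambda\|k\|^2$, $\xi=y-k_\rho$ and $\kk_z=\kk(z,\cdot)$, and let
\[
\widehat\Sigma=U(\kk_z\otimes\kk_z),\qquad \zeta=(\widehat\Sigma+\lambda)^{-1/2}U(\xi\kk_z).
\]
Every $f\in\HH$ satisfies $|U(\xi f)|\le\|\zeta\|(Uf^2+\lambda\|f\|^2)^{1/2}$. Comparing $\hat k=k_{\bm z,\lambda}$ with $k_\lambda$ in Eq.~\eqref{eq:krr} gives
\[
V(\hat k)\le2V(k_\lambda)+2U\big(\xi(\hat k-k_\lambda)\big)\le2V(k_\lambda)+2\|\zeta\|\big(V(\hat k)^{1/2}+V(k_\lambda)^{1/2}\big).
\]
Hence $V(\hat k)\le6V(k_\lambda)+6\|\zeta\|^2$, where $\E V(k_\lambda)=D(\lambda)\le C_0\eta$.

Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\widehat\Sigma$. Apply the Cauchy--Schwarz inequality across the families in the proof of Lemma~\ref{lem:conc}(a), and use independence within each family. This gives
\[
\Ex\|\zeta\|^2\le\frac{4\sigma_0^2}n\sum_j\frac{\hat\mu_j}{\hat\mu_j+\lambda}.
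\]
If $\hat\mu_j>0$, the image of $\mathcal B_1$ in the empirical $L^2$ space contains a $j$-dimensional ball of radius $\hat\mu_j^{1/2}$. Covering it at half that radius requires at least $2^j$ balls. Thus Eq.~\eqref{eq:cover} gives $\hat\mu_j\le C(A/j)^{2/s}$, and the sum above is at most $CA\lambda^{-s/2}$. It follows that $\E V(\hat k)\le C\eta$, and by Jensen's inequality $\E(1+\|\hat k\|)^s\le C\eta^{-\kappa}$.

Since $u=2>s$, the bound of Proposition~\ref{prop:design} is linear in $H(k)$. Integrating it over $\tau$ and using $Ug_{\hat k}^2\le V(\hat k)$,
\[
\E\int g_{\hat k}^2\,d\mu\le C\,\E V(\hat k)+\frac{CA\,\E(1+\|\hat k\|)^s+C}m\le C\eta .
\]

For the lower bound, repeat Section~\ref{sec:lower} with $q=2$, $p=\infty$, $w=1$, $\Delta=t/8$ and
\[
P_\pm=(\tfrac12\mp\Delta)\delta_{-2}+(\tfrac12\pm\Delta)\delta_2 .
\]
These laws have means $\pm t/2$ and satisfy $\mathrm{KL}(P_\pm,P_\mp)\le64\Delta^2$, while $Q$ has mean zero. The zero function has excess risk $t^2\nu/16\le t^2\nu$, so (A3) holds as before. Steps 3 and 4 are unchanged.\qed

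\end{document}
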